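# Convergence of Nash Q-Learning Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Wellman asked how far the restrictions in their convergence theorem for multiagent Q-learning can be relaxed. We show that they cannot be relaxed to an exact, decidable criterion. We study their algorithm with zero initial tables, uniformly random actions, and the learning rate 1/n of their experiments. For every rational discount factor in (0,1), it is undecidable whether this algorithm converges with probability one. The result holds for two-player games with a fixed number of states and a unique, strict stationary equilibrium, in which every stage game has a globally optimal equilibrium or a saddle point. It remains true when the probability of convergence is promised to be either 1 or at most a fixed δ > 0. Among the games on which learning converges almost surely, no computable function bounds the learning time.

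## 1 Introduction

An agent that relies on a learning method would like to know whether the method will settle, and how soon. For single-agent Q-learning, discounting answers both questions. When two agents learn together, a small change in one agent's estimates can change its action, and this can change the other agent's values by a large amount.

Hu and Wellman [12] extended Q-learning to general-sum stochastic games. Their method, now called Nash Q-learning, evaluates the next state by a Nash equilibrium of the bimatrix game formed by the current Q-values. Their convergence theorem assumes that each such stage game has an equilibrium that is either optimal for both agents or a saddle point. They left open how much of this restriction is needed, and they also asked about games whose equilibrium is unique.

Bowling [4] showed that the contraction lemma behind the theorem fails when the two kinds of equilibrium are mixed. The repaired theorem [4, 13] uses one kind throughout, as does Littman's friend-or-foe method [15]. Zinkevich, Greenwald and Littman [18] found turn-based games on which equilibrium value iteration cycles. More recently, computing stationary equilibria was shown to be PPAD-hard [6, 14]. These results leave room for a test, perhaps an expensive one, that recognizes exactly the games on which Nash Q-learning converges.

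We show that no such test exists for the algorithm with zero initial tables, random actions and learning rate 1/n. From a program we construct a game with a unique, strict stationary equilibrium. If the program halts, learning converges to that equilibrium with probability one. Otherwise the tables oscillate forever with probability at least 1−δ. The equilibrium is easy to compute in both cases, so the difficulty belongs to the learning process.

Our work is related to undecidability results for piecewise linear dynamics [2, 3], hybrid automata [11], constrained random walks [8], and replicator dynamics [1]. From this literature we take the reduction from counter machines and the storage of counters as exponents. Those simulations rely on exactly controlled motion, and persistent noise is known to destroy the computational power of many analog systems [5, 16]. In Q-learning the noise decays, but an unlucky start can corrupt any simulation. A statement that holds with probability one must cover these runs too.

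We therefore use the sampling noise to *guess* a computation, and use the Q-tables only to check the guess. With high probability no false guess is ever accepted. If a halting computation exists, the noise cannot avoid guessing it forever. The checker is a threshold network of the kind studied by Glass and Pasternack [9], and it includes their negative feedback oscillator.

## 2 Nash Q-Learning in Turn-Based Games

### 2.1 Definition of the games

We consider finite two-player stochastic games with rational rewards $r^k(s,a)$, rational transition probabilities $p(s'|s,a)$, and a rational discount factor $\beta\in(0,1)$. As in the grid world of [12], the available actions depend on the state, and an episode ends at a terminal state of value zero. A game also specifies a set of start states.

**Definition 1** *A game is* binary turn-based *if at each nonterminal state one agent, the* owner*, has at most two actions and the other agent has one.*

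A stationary equilibrium is a pair of stationary strategies that is a Nash equilibrium from every state. One always exists [7]. It is *strict* if every owner has a unique best action under the equilibrium Q-values $Q_*$.

**Lemma 1** *In a binary turn-based game, every possible stage game satisfies Assumption 3 of [12]: it has an equilibrium that is optimal for both agents or is a saddle point.*

**Proof.** Take a best action of the owner. If it is also best for the other agent, it is optimal for both. Otherwise a deviation by the owner benefits the other agent. The other agent cannot deviate, so the equilibrium is a saddle point. □

### 2.2 Algorithm description

All Q-values start at zero. Each episode begins at a uniformly random start state, and actions are chosen uniformly at random. When action $a$ is taken in state $s$ for the $n$-th time and leads to $s'$, the update for $k=1,2$ is

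$$Q^k(s,a)\leftarrow\Big(1-\frac1n\Big)Q^k(s,a)+\frac1n\big[r^k(s,a)+\beta v^k(s')\big].\tag{1}$$

Here $v^k(s')$ is agent $k$'s payoff in a Nash equilibrium of $(Q^1(s'),Q^2(s'))$. In our games this equilibrium is unique unless the owner has a tie. Ties are resolved by any fixed function of the state and its stage game, common to both agents. From now on, "the algorithm" means this procedure.

## 3 Threshold Networks and Stochastic Games

Under (1), each Q-value is the average of its past targets. We use this to make the owners' preferred actions behave like gates in a network.

### 3.1 Definition of networks

A *network* has four layers of $m$ gates, indexed modulo 4. Layer 0 contains a special *reset gate* $\rho$, with a release time $\tau$. Every other gate $i$, in layer $l$, has a rational bias $b_i$ and rational weights $w_{ij}$ on the gates $j$ of layer $l-1$.

A *run* assigns a signal $\sigma_i(t)\in[0,1]$ to every gate at times $t=0,1,\dots$. Write $\bar\sigma_j(t)=\sum_{u<t}\sigma_j(u)$. The *input* of gate $i$ is $b_i+\sum_jw_{ij}\sigma_j$. The *potentials* are

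$$X_i(t)=b_it+\sum_jw_{ij}\bar\sigma_j(t),\qquad X_\rho(t)=\tau-t.$$

**Definition 2** *A run has* tolerance $A$ *if, for every gate and all $t\ge A$,*

$$X_i(t)>At^{2/3}\ \Rightarrow\ \sigma_i(t)=1,\qquad X_i(t)<-At^{2/3}\ \Rightarrow\ \sigma_i(t)=0.$$

*A* stationary solution *is a signal vector with $\sigma_\rho=0$ in which gates with positive input have signal 1 and gates with negative input have signal 0.*

### 3.2 The game of a network

Let $\tau=4mN$ for a positive integer $N$. Put $W=2\max(1,\max|w_{ij}|)$ and $\gamma=\beta/(mW)$.

Each gate $i$ has two states $(i,e)$, $e=\pm1$, with actions $a=\pm1$. Agent 1 owns the even layers and agent 2 the odd layers. At $(i,e)$ the non-owner receives $e$ if $a=1$, and 0 otherwise.

For $i\ne\rho$, the owner receives $a\gamma b_i$, and play moves to the preceding layer with probabilities

$$p\big((j,e')\mid(i,e),a\big)=\frac{1+ae'w_{ij}/W}{2m}.\tag{2}$$

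At $(\rho,e)$, action $1$ pays the owner $\beta(1-1/(N+\frac12))$ and ends the episode. Action $-1$ pays 0 and leads to a bonus state, one for each $e$. A bonus state has a single action, which pays 1 to agent 1, pays 0 to agent 2, and ends the episode. After $n\geq1$ trials of action $-1$, its Q-value for the owner is exactly $\beta(n-1)/n$. So once both actions have been tried, the owner prefers $-1$ exactly when $n>N$.

The start states are those of layer 3. Play thus proceeds in *rounds* $t=0,1,\dots$, each passing through layers 3, 2, 1, 0 and possibly a bonus state. Let $Q_t$ denote the tables after $t$ rounds. They are bounded independently of $N$.

In round $t$, consider the tables of gate $j$'s layer at the moment when the layer reading it takes its step. These come from $Q_t$, or from $Q_{t+1}$ if $j$ is in layer 3. Let $v_t^k(j,e)$ be their equilibrium values. Let $\sigma_j(t)$ be the probability of action 1 in the selected equilibrium, averaged over the two states of $j$. This defines the *run of the algorithm*.

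### 3.3 Learning follows the network

Averaging (2) over the random action gives the uniform distribution, and restarts are uniform too. Condition on the history up to an arrival in layer $l+1$. Each state-action pair of layer $l$ is then used next with probability $1/(4m)$. The values that it will read in layer $l-1$ are already determined, because that layer is not updated in between.

For a gate state $s$ and an action $a$, let $I_u$ indicate that $(s,a)$ is used in round $u$. For states of gates other than $\rho$, let $Z_u^k$ be the target in (1), and put

$$\mu_u^k=r^k(s,a)+\beta\sum_{s'}p(s'|s,a)v_u^k(s').$$

By the preceding paragraph,

$$M_t^0=\sum_{u<t}\Big(I_u-\frac1{4m}\Big),\qquad M_t^k=\sum_{u<t}\Big(I_uZ_u^k-\frac{\mu_u^k}{4m}\Big)\tag{3}$$

are martingales with bounded increments. Since $Q_t^k(s,a)\sum_{u<t}I_u=\sum_{u<t}I_uZ_u^k$, we have the identity

$$Q_t^k(s,a)=\frac1t\sum_{u<t}\mu_u^k+\frac{4m}t\big(M_t^k-M_t^0Q_t^k(s,a)\big).\tag{4}$$

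The owner's *advantage* at a state is its Q-value for action $1$ minus its Q-value for action $-1$.

**Lemma 2** *Let $\theta\in\{1/4,2/3\}$ and $R\ge1$. Suppose all the sums (3) satisfy $|M_t|\le Rt^\theta$ for $1\le t\le T+1$. Let $i\ne\rho$, and let $g$ be the advantage at either state of $i$ in the tables defining $\sigma_i(t)$. Then*

$$\Big|\frac{tg}{2\gamma}-X_i(t)\Big|\le CRt^\theta\qquad(1\le t\le T).$$

*The constant $C$ is computable and independent of $N$, $R$ and $T$. The same bound holds if the weights vary deterministically with the round, within $[-W/2,W/2]$, provided (3) and the potentials use the current weights in each summand.*

**Proof.** Put $\Delta_j^k(u)=v_u^k(j,1)-v_u^k(j,-1)$ and $\zeta_t=R(t+1)^{\theta-1}$. The average of $\zeta_0,\dots,\zeta_{t-1}$ is $O(\zeta_t)$. By (2) and (4), for $i\neq\rho$ in layer $l$,

$$Q_t^k((i,e),a)=r^k((i,e),a)+L_l^k(t)+\frac{a\gamma}{2t}\sum_{u<t}\sum_jw_{ij}\Delta_j^k(u)+O(\zeta_t),\tag{5}$$

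where $L_l^k(t)$ does not depend on $i$, $e$ or $a$. We apply (5) three times.

First let $k$ own $i$. Apart from the error, the right side does not depend on $e$. Maximizing over $a$ gives $\Delta_i^k(t)=O(\zeta_t)$. This also holds for $\rho$. Indeed, either $\zeta_t$ is bounded below by a positive constant, or each of its actions has been tried at least $t/(8m)$ times. In the latter case the two values differ by $O(1/t)$.

Next let $k$ be the non-owner of $i$. Then $k$ owns the gates $j$, so the double sum contributes $O(\zeta_t)$. The non-owner's rewards now give $\Delta_i^k(t)=2\sigma_i(t)+O(\zeta_t)$. For $\rho$ this holds without error once all its actions have been tried, and before then $\zeta_t$ is bounded below.

Finally, substitute the second estimate into the owner's equation, and subtract the equations for the two actions. The result is $2\gamma X_i(t)/t+O(\zeta_t)$. Replacing $t$ by $t+1$ for layer 3 affects only the error terms. No step used that the weights are constant. □

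**Lemma 3**

1. *Almost surely, the run of the algorithm has some finite tolerance. Given a rational $\delta>0$, one can compute $A$, independent of $N$, such that it has tolerance $A$ with probability at least $1-\delta$.*
2. *Suppose the network has exactly one stationary solution $\sigma^*$, and no input vanishes there. Then the game has a unique stationary equilibrium, which is strict. Moreover, $Q_t\to Q_*$ almost surely on the event that $\sigma(t)=\sigma^*$ for all large $t$.*

**Proof.** (1) By Azuma's inequality, the probability that $|M_t|>Rt^{2/3}$ for some martingale and some $t$ is $O(\sum_te^{-cR^2t^{1/3}})$, with computable constants. This tends to zero as $R$ grows. Outside that event, Lemma 2 gives the tolerance condition for $i\ne\rho$. For $\rho$ it holds because each action has been tried $t/(4m)+M_t^0$ times.

(2) In a stationary equilibrium, owners use only actions that maximize their Q-values. The Bellman equations give (5) with constant terms and no error. The three steps of Lemma 2 then show that each advantage is $2\gamma$ times the input of its gate. At $\rho$, action $-1$ is strictly best. So the equilibrium's signals form a stationary solution and equal $\sigma^*$. Each signal is 0 or 1, which determines the actions at both states of its gate. The advantages are nonzero, so the equilibrium is strict.

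If $\sigma(t)=\sigma^*$ eventually, all late updates evaluate this equilibrium. The reset and bonus entries converge directly. By (4), the number $d=\limsup\|Q_t-Q_*\|_\infty$ satisfies $d\le\beta d$, so $d=0$. □

## 4 An Example: Checking a Computation

### 4.1 The network

Fix a deterministic two-counter machine for which halting from counters $(x,0)$ is undecidable [17]. Let $h(x)\le\infty$ be its running time.

We write its counters as $d_1-d_2$ and $d_3-d_4$, where the *tallies* $d_i$ start at $(x,0,0,0)$. A transition $q\to q'$ between instructions may require that one counter be zero, or that it be positive. It increases at most one tally by one, and counters never become negative. By inserting idle instructions we may assume $q'\ne q$.

From here on, the name of a gate also denotes its signal. We specify gates by their potentials, using the forms

$$\mathrm{AND}(g_1,\dots,g_f)=\sum\bar g_j-(f-\tfrac12)t,\qquad\mathrm{OR}(g_1,\dots,g_f)=\sum\bar g_j-\tfrac t2.$$

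Each instruction $q$ has a *flag* $V_q$ and five nondecreasing *registers* $Y_{q,i}=\bar y_{q,i}$, $0\le i\le4$. A *guard* is a linear inequality $\ell\ge0$ in the registers and $t$, represented by a gate with potential $\ell$. An inequality with an absolute value counts as two guards. A *rule* is an AND gate of one of three kinds, where $K$ is a large integer.

- The **start rule**, into the initial instruction $q_0$, has the guards
$$KY_{q_0,0}\ge t,\qquad|Y_{q_0,i}-4^{d_i}Y_{q_0,0}|\le Y_{q_0,0}/100\quad(1\le i\le4),$$
with $d_i$ the initial tallies.
- The **transition rule** for $q\to q'$, into $q'$, has the argument $V_q$ and the guards
$$|Y_{q',i}-\kappa_iY_{q,i}|\le Y_{q,0}\quad(0\le i\le4).$$
Here $\kappa_0=K$. For $i\ge1$, $\kappa_i=8K$ if tally $i$ increases, and $\kappa_i=2K$ otherwise. Requiring the first counter to be zero adds the guard $Y_{q,1}\le2Y_{q,2}$. Requiring it to be positive adds $Y_{q,1}\ge2Y_{q,2}$. The second counter uses registers 3 and 4 in the same way.
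- The **hold rule** into $q$ has the single argument $V_q$.

Table 1 lists the network.

**Table 1: Gates and potentials.** In addition, $2\bar G$ is added to every potential in layer 0 except that of $\rho$.

| Layer | Checker | Oscillator | Latch |
|---|---|---|---|
| 0 | $c_{q,i}$: $0$ | $P_4$: $2\bar P_3-t$ | $H_0$: $\bar H_3-t/100$ |
| | $O_q$: OR(rules into $q$) | | |
| | $F_q$: $\sum\bar g-t/K^{5/4}$, over non-hold rules $g$ into $q$ | | |
| 1 | $y_{q,i}$: $\bar c_{q,i}-t/2$ | $P_1$: $t-2\bar P_4+2\bar\rho$ | $H_1$: $\bar H_0-t/100-\bar\rho$ |
| | $z_{q,i}$: $\bar c_{q,i}-t/4$ | $D$: $X_{P_1}-t/100$ | |
| | $B_q$: $\mathrm{AND}(O_q,F_q)-\bar\rho$ | | |
| 2 | the guards | $P_2$: $2\bar P_1-t$ | $H_2$: $\bar H_1-t/100$ |
| | $V_q$: $\mathrm{AND}(B_q)-J\sum_i\bar z_{q,i}$ | $E$: $10^{-7}t-\bar D$ | |
| 3 | the rules | $P_3$: $2\bar P_2-t$ | $H_3$: $\bar H_2+\bar V_{\rm halt}+\bar E-t/100$ |
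| | | | $G$: $\bar H_2-t/2$ |

We pad the layers to equal size with *constant gates* of input 1, placing at least one in layer 3.

The *coins* $c_{q,i}$ have no drift while $G$ is off, so the noise controls them. They write to the registers. The gates $z_{q,i}$ clear a flag before its registers change, and $F_q$ makes old flags expire. The alarm $E$ detects a stopped oscillator, which serves to make the equilibrium unique. The alarm or the halting flag sets the latch, and $G$ then freezes the network.

Let $\Lambda$ be four times the largest number of arguments of an AND or OR. Put

$$J=6\Lambda^4,\qquad\Omega_1=520J,\qquad\Omega=2\Lambda\Omega_1,\qquad\Theta=\Lambda^4K^{5/4}.$$

Choose $K$ to be a fourth power so large that

$$K^{1/4}\ge16\Omega,\qquad K\ge2\Omega4^x,\qquad\Theta^{3/4}\le K-2.\tag{6}$$

The number of gates does not depend on $x$.

### 4.2 The stationary solution

**Lemma 4** *The network has exactly one stationary solution $\sigma^*$. No input vanishes there, and $G=H_2=1$.*

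**Proof.** Set $\rho=0$ and the rest of layer 0 to 1. Then all $y_{q,i}$ equal 1. The guards have inputs $K-1$, $\frac1{100}\pm(1-4^{d_i})$, $1\pm(1-\kappa_i)$ or $\pm1$, none of which is zero. The other gates of layers 1–3 have nonzero input whenever their arguments are 0 or 1. So these layers are determined, and $H_1=H_2=G=1$. All inputs in layer 0 are then at least 1. This gives a stationary solution $\sigma^*$.

Consider any stationary solution. If $G>0$, then $H_2\ge\frac12$. Hence $H_3,H_0,H_1,H_2,G$ all equal 1, and the solution is $\sigma^*$.

Suppose $G=0$. If some $P_l\ne\frac12$, following the ring once forces $P_l$ to the opposite side of $\frac12$. So all $P_l=\frac12$. Then $D=0$ and $E=1$, which forces $H_3,H_0,H_1,H_2,G$ to equal 1. This is a contradiction. □

**Lemma 5** *For all $A$ and $\tau$ there is $s_0$ with the following property. If a run with tolerance $A$ has $G(s)>0$ or $\bar V_{\rm halt}(s)\ge s/3$ at some $s\ge s_0$, then it eventually equals $\sigma^*$.*

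**Proof.** The signal $\rho$ is eventually zero, so $\bar\rho$ is bounded in terms of $A$ and $\tau$. If $G(s)>0$, then $\bar H_2(s)\ge s/3$. In both cases, therefore, the potential of $H_3$ is at least $s/3-t/100$ for $t\ge s$. So $H_3=1$ on $[s,30s]$.

It follows that $\bar H_3(2s)\ge s$, and the same argument gives $H_0=1$ on $[2s,60s]$. Continue around the ring. Each gate's interval is multiplied by 16 on each circuit, so its successive intervals overlap. Thus all $H_l$ eventually stay at 1, and so does $G$. Layers 0, 1, 2 and 3 then settle in turn at $\sigma^*$. □

### 4.3 False computations are rejected

We use two consequences of the choice of $\Lambda$. Both follow by splitting the sum that defines a potential at time $t/\Lambda$.

- **(W1)** Suppose that at every time in $[t/\Lambda,t)$ some argument of an AND form is 0, or that all arguments of an OR form are 0 on that interval. Then the form is at most $-t/4+\Lambda$.
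- **(W2)** Suppose that all arguments of an AND form are 1 on $[t/\Lambda,t)$, or that at every time in that interval some argument of an OR form is 1. Then the form is at least $t/4-\Lambda$.

**Lemma 6** *Given $A$, one can compute $\tau_0$ such that, if $\tau\ge\tau_0$, every run with tolerance $A$ has $G(t)=0$ for $\tau/2\le t\le h(x)$. If $h(x)=\infty$, then $X_{P_1}(t)/t$ does not converge.*

**Proof.** Constants in this proof depend on $A$ and the network, but not on $\tau$. They are computable. We impose finitely many explicit lower bounds on $\tau$.

*Step 1: the reset.* We have $\rho=1$ from time $A$ until $\tau-O(\tau^{2/3})$, and $\rho=0$ after $\tau+O(\tau^{2/3})$. While $\rho=1$, the inputs of $H_1$ and all $B_q$ are at most $-1/100$. These gates therefore vanish after a constant time. After further constant times, in order:

- $H_2$, $G$ and all flags are 0;
- $P_1,\dots,P_4$ and $D$ are 1;
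- $E$, $H_3$ and $H_0$ are 0.

All of this holds from a constant time $t_1$ until $\tau-O(\tau^{2/3})$.

Let $t^*$ be the first time after $t_1$ at which $G$ or some $H_l$ is positive, with $t^*=\infty$ if there is none. Steps 2–4 concern times before $t^*$, when $\bar G$ is bounded by a constant.

*Step 2: the alarm stays off.* Write $U_l=X_{P_l}$ for $1\le l\le4$, and extend by $U_{l+4}=-U_l$. After the release, all slopes lie in $[-1,1]$, and $U_{l+1}$ has slope $\operatorname{sgn}U_l$ whenever $|U_l|>At^{2/3}$.

Call $t$ an *$l$-crossing* if $|U_l(t)|\le1$ and the values $(a,b,c)$ of $(U_{l+1},U_{l+2},U_{l+3})$ satisfy

$$a\ge t/4,\qquad b\ge t/4,\qquad c\ge t/10.$$

During the reset, $U_l=t+O(1)$ for $1\le l\le4$. Afterwards $U_1$ falls while the other three rise. So there is a 1-crossing at time $2\tau+O(\tau^{2/3})$.

After an $l$-crossing, $U_l$ falls with slope $-1$ and leaves the tolerance band within $O(t^{2/3})$ steps. Then $U_{l+1}$ falls, while $U_{l+2}$ and $U_{l+3}$ rise, apart from the last $O(t^{2/3})$ steps. Thus $U_{l+1}$ reaches zero at $t'=t+a+O(t^{2/3})$, and at that time

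$$(U_{l+2},U_{l+3},U_{l+4})=(a+b,\ a+c,\ a)+O(t^{2/3}).$$

Without the errors, these values satisfy the three inequalities at time $t+a$ with slack at least $3t/80$. Hence $t'$ is an $(l+1)$-crossing. Since $a\le3t+O(1)$, we have $t'\le5t$.

At every eighth crossing, $U_1(t)\ge t/4$, so $D=1$ on $[0.9t,t]$. Together with Step 1, this gives $\bar D(u)\ge u/(11\cdot5^8)>2\cdot10^{-7}u$ for $u\ge\tau/2$. So $E$ stays at 0. Four crossings after each of these, $U_1(t)\le-t/4$.

*Step 3: a positive flag has a recent justification.* A *derivation into $q$ at time $u$* means that all arguments of some non-hold rule into $q$ are positive at $u$. We claim:

> If $t>\tau/2$ and $V_q(t)>0$, there is a derivation into $q$ at some $u\in[t/\Theta,t)$, and the registers of $q$ are the same at $u$ and $t$.

Suppose $y_{q,i}(s)>0$ for some $s\in[t/\Lambda^4,t)$. Then $\bar c_{q,i}(s)\ge s/2-As^{2/3}$, so $z_{q,i}=1$ on $[0.8s,s]$. This gives $J\bar z_{q,i}(t)\ge Js/6\ge t$, which forces $V_q(t)=0$. So the registers of $q$ are constant on $[t/\Lambda^4,t]$.

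Apply (W1) to $V_q$ and then to $B_q$. There is $s\in[t/\Lambda^2,t)$ at which $O_q$ and $F_q$ are both positive. Two more applications give a time in $[t/\Lambda^4,t)$ at which all arguments of some rule into $q$ are positive. If this is the hold rule, the time exceeds $\tau/2$ by Step 1, and we use induction on $t$. In either case there is a derivation since which the registers have not changed. The same is then true of the latest derivation before $t$.

It remains to show that this derivation is recent. Since $F_q(s)>0$, the non-hold rules into $q$ have accumulated at least $s/(2K^{5/4})$. There are at most $\Lambda/4$ of them, so one was positive at a time in $[s/(\Lambda K^{5/4}),s)$. By (W1), a derivation occurred at or after $t/\Theta$. This proves the claim.

*Step 4: derivations are correct.* Consider a derivation into $q$ at time $u\ge\tau/(2\Theta)$. We show by induction on $u$ that the machine reaches $q$ after some number $j\le u$ of steps, with tallies $d_i$, and that for some $\xi>0$,

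$$u^{3/4}\le Y_{q,0}\le(K+2)^j\xi,\tag{7}$$

$$\left|\frac{Y_{q,i}}{(2K)^j4^{d_i}\xi}-1\right|\le\frac1{50}+\frac4K\Big(1-\big(\tfrac34\big)^j\Big)\qquad(1\le i\le4).\tag{8}$$

For the start rule, take $j=0$ and $\xi=Y_{q,0}$. Its guards hold up to $Au^{2/3}$, which gives (7) and (8) for large $\tau$.

Now consider a transition rule $q\to q'$ at time $u$. Since $V_q(u)>0$, Step 1 gives $u>\tau/2$. By Step 3, the registers of $q$ satisfy (7) and (8) for an earlier derivation at a time at least $u/\Theta$. In particular, for large $\tau$,

$$Y_{q,0}\ge(u/\Theta)^{3/4}\ge100Au^{2/3}.$$

So every guard of the rule holds up to an error of $Y_{q,0}/100$.

The right side of (8) is below $1/10$. Measure registers 1 and 2 in units of $(2K)^j4^{d_2}\xi$, a quantity at least $Y_{q,0}$. Then $2Y_{q,2}\in[1.8,2.2]$. Also $Y_{q,1}\le1.1$ if the first counter is zero, and $Y_{q,1}\ge3.6$ otherwise. The second counter is the same. Hence any test in the rule is true, and $q\to q'$ is the machine's next step.

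The remaining guards give $|Y_{q',i}-\kappa_iY_{q,i}|\le2Y_{q,0}$. For $i=0$, this and (6) give (7) for step $j+1$. For $i\ge1$, the relative error grows by at most

$$\frac{2(K+2)^j}{(2K)^{j+1}}\le\frac1K\Big(\frac34\Big)^j,$$

which gives (8).

*Step 5: conclusion.* Suppose $t^*$ is finite and $t^*\le h(x)$. By Steps 1–4, $V_{\rm halt}$ and $E$ vanish on $[t_1,t^*)$. The potentials of $G$ and all $H_l$ at time $t^*$ are then at most $O(1)-t^*/100$. This contradicts the definition of $t^*$, and proves the first assertion. If $h(x)=\infty$, then $t^*=\infty$, and Step 2 gives the second. □

### 4.4 A correct guess is accepted

A *pattern* assigns to each coin a step function from $[0,1]$ to $\{0,1\}$. A run *$\epsilon$-matches it at scale $T$* if all coins equal their prescribed values at $t/T$, except at no more than $\epsilon T$ times $t<T$.

**Lemma 7** *If $h(x)<\infty$, there are a pattern and an $\epsilon>0$ with the following property. For all $A$ and $\tau$, and all sufficiently large $T$, no run with tolerance $A$ and with $G(t)=0$ for all $t\ge A$ can $\epsilon$-match the pattern at scale $T$.*

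**Proof.** Let $q_j$ be the instruction after $j$ steps, for $0\le j\le h=h(x)$. Put $a_j=4^x(8K)^j$. We describe the pattern on $[0,a_{h+2}]$, and measure times and registers in units of $T/a_{h+2}$.

At time $a_j$ we begin raising the registers of $q_j$ to

$$Y_{q_j,0}=K^j,\qquad Y_{q_j,i}=(2K)^j4^{d_i}\quad(1\le i\le4),$$

where $d_i$ are the tallies after $j$ steps. Each register needs an increase $\eta\in(0,a_j]$. Turn its coin on until $\bar c-t/2$ reaches $\eta/4$, and then turn it off. Coins are off at all other times.

In exact continuous time, this potential starts in $[-a_j/2,0)$ and is positive for a duration of exactly $\eta$. The write ends by time $3a_j$. Since $q_{j+1}\ne q_j$, these registers are not written again before $a_{j+2}$.

Now take a matching run as in the statement. The ideal potentials $\bar c-t/2$ have finitely many pieces, with slopes $\pm\frac12$. So the actual registers differ from the ideal ones by $O(\epsilon)+o(1)$ as $T\to\infty$. The constant in $O(\epsilon)$ depends only on the pattern. The terms $\bar G$ and $\bar\rho$ and the tolerance band are all $o(1)$.

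Call the rule that leads to step $j$ "rule $j$". In the ideal run its guards hold strictly on $[3a_j,\Omega a_j]$; for $j=0$ this uses (6). Hence, for small $\epsilon$ and large $T$, those guards equal 1 on that interval. Also $z_{q_j,i}=0$ on $[13a_j,a_{j+2}]$. Consequently

$$J\sum_i\bar z_{q_j,i}(t)\le65Ja_j\le t/8\qquad\text{on }[\Omega_1a_j,a_{j+2}].\tag{9}$$

We show by induction on $j$ that $V_{q_j}=1$ on $[\Omega_1a_j,\Omega a_{j+1}]$.

All arguments of rule $j$ equal 1 on $[3a_j,\Omega a_j]$, using the induction hypothesis if $j>0$. By (W2), the rule equals 1 on $[3\Lambda a_j,\Omega a_j]$. It has therefore accumulated at least $a_j$ by time $3\Lambda^2a_j$. By (6), $\Omega a_{j+1}/K^{5/4}\le a_j/2$. So $F_{q_j}=1$ on $[3\Lambda^2a_j,\Omega a_{j+1}]$.

By (W2) and (9), the gates $O_{q_j}$, $B_{q_j}$, $V_{q_j}$ and the hold rule equal 1 from times $3\Lambda^2a_j$, $3\Lambda^3a_j$, $\Omega_1a_j$ and $\Lambda\Omega_1a_j$ respectively, up to time $\Omega a_j$. Beyond that time, (W2) and (9) show one step at a time that these four gates keep each other at 1 until $\Omega a_{j+1}$. This completes the induction.

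At $s=\Omega a_h$ we obtain $\bar V_{\rm halt}(s)\ge s/2$. For large $T$, Lemma 5 shows that $G$ eventually equals 1, a contradiction. □

## 5 Convergence of the Algorithm

It remains to show that the noise finds the correct guess. The coins are coupled to the rest of the network, so we use a change of measure instead of analyzing their law.

**Lemma 8** *If $h(x)<\infty$, then for every $N$ the run of the algorithm almost surely equals $\sigma^*$ from some time on.*

**Proof.** For an integer $A$, let $\mathcal Z$ be the event that the run has tolerance $A$ and $G(t)=0$ for all $t\ge A$. By Lemmas 3 and 5, it suffices to show that $\Pr(\mathcal Z)=0$. Suppose otherwise.

Take the pattern and $\epsilon$ from Lemma 7. Let $\mathcal B$ consist of 0, 1 and all break points of the pattern. For each coin, put $\varphi(s)=\pm\operatorname{dist}(s,\mathcal B)$, with the plus sign where the pattern turns that coin on. Then $\varphi$ is 1-Lipschitz and $\varphi(0)=0$.

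We will choose a constant $\lambda$, then a history $\mathcal H$ of $t_0$ rounds, and finally a large $T$. Condition throughout on $\mathcal H$. Define a second law $\widetilde\Pr$ by changing (2) in the rounds $t_0\le u<T$. In round $u$, each coin receives the weight

$$\lambda\sqrt T\,\big[\varphi((u+1)/T)-\varphi(u/T)\big]$$

on a fixed constant gate of layer 3, in place of zero. This weight has absolute value at most $\lambda/\sqrt T$.

At most one transition per round is affected. Its chi-square divergence from the original transition is at most $2\lambda^2/(mW^2T)\le\lambda^2/T$. So the likelihood ratio has second moment at most $e^{\lambda^2}$. By Cauchy–Schwarz,

$$\widetilde\Pr(\mathcal Z^c)\le\big(e^{\lambda^2}\Pr(\mathcal Z^c\mid\mathcal H)\big)^{1/2}.\tag{10}$$

Form the sums (3) with the changed weights. Apart from their first $t_0+1$ terms, they are martingales under $\widetilde\Pr$, with an increment bound independent of $\lambda$, $\mathcal H$ and $T$. The omitted terms total at most $T^{1/4}$ for large $T$. Apply Kolmogorov's maximal inequality on dyadic intervals. For $R\ge2$, the probability that $|M_t|>RT^{1/4}t^{1/4}$ for some sum and some $t\le T+1$ is

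$$O\Big(\sum_{2^j\le4T}\frac{2^j}{R^2T^{1/2}2^{j/2}}\Big)=O(R^{-2}).$$

Fix $R$, independently of $\lambda$ and $\mathcal H$, so that this is at most $1/4$.

Suppose these bounds and $\mathcal Z$ both hold. On $\mathcal Z$, the constant gate equals 1 and $G$ equals 0 after a time depending only on $A$. With the changed weights, the potential of a coin is therefore

$$\lambda\sqrt T\,\varphi(t/T)+O(1),$$

where the error is bounded as $T\to\infty$. Apply Lemma 2 with $\theta=1/4$ and with $RT^{1/4}$ in place of $R$. For large $T$, every coin follows the pattern whenever $\operatorname{dist}(t/T,\mathcal B)>2CR/\lambda$.

We now make the choices. Take $\lambda$ so large that the remaining points of $[0,1]$ have measure below $\epsilon/2$. Since $\Pr(\mathcal Z)>0$, Lévy's zero–one law supplies a history with $\Pr(\mathcal Z^c\mid\mathcal H)\le e^{-\lambda^2}/16$. By (10), $\widetilde\Pr(\mathcal Z^c)\le1/4$.

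Thus, for every large $T$, with $\widetilde\Pr$-probability at least $1/2$ the run lies in $\mathcal Z$ and $\epsilon$-matches the pattern at scale $T$. By Lemma 7, no such run exists. □

We can now prove the main theorem.

**Theorem 1** *There is a constant $S$ with the following property. Given rational $\beta,\delta\in(0,1)$ and an integer $x\ge0$, one can compute a binary turn-based game $\Gamma_x$ with $S$ states and discount factor $\beta$, together with rational numbers $\gamma,\tau>0$, such that for every tie-breaking rule:*

1. *$\Gamma_x$ has a unique stationary equilibrium, and it is strict. Every possible stage game has a globally optimal equilibrium or a saddle point. Almost surely, every nonterminal state-action pair is used infinitely often.*
2. *If $h(x)<\infty$, the algorithm of Section 2.2 converges to $Q_*$ with probability one.*
3. *If $h(x)=\infty$, then with probability at least $1-\delta$ its tables have no limit.*
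4. *With probability at least $1-\delta$, we have $\|Q_t-Q_*\|_\infty\ge\gamma/2$ for all $t$ with $\tau\le t\le h(x)$.*

*In particular, for each fixed $\beta$, almost sure convergence of the algorithm is undecidable.*

**Proof.** Build the network of Section 4. Compute $A$ from Lemma 3, and then choose $N$ so that $\tau=4mN\ge\tau_0$ in Lemma 6. This order is possible because $A$ does not depend on $N$. Let $\Gamma_x$ be the game of this network. It has $S=8m+3$ states.

Item 1 follows from Lemmas 1, 3 and 4 and the visit probabilities in Section 3.3. Item 2 follows from Lemmas 8 and 3.

With probability at least $1-\delta$ the run has tolerance $A$, so Lemma 6 applies. If $h(x)=\infty$, then $X_{P_1}(t)/t$ has no limit. By Lemma 2, almost surely on this event the advantage at $P_1$ has no limit either. This is item 3.

While $G=0$, the advantage at the states of $G$ is at most zero. At $Q_*$ it is $2\gamma\cdot\frac12=\gamma$. So one of the two entries is wrong by at least $\gamma/2$, which is item 4.

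A procedure that decided almost sure convergence would decide whether $h(x)<\infty$. □

**Corollary 1** *Fix rational $\beta,\delta\in(0,1)$, and consider the algorithm of Section 2.2 on binary turn-based games with $S$ states that satisfy item 1.*

1. *Every decidable condition that guarantees convergence with probability greater than $\delta$ excludes some game on which convergence is almost sure.*
2. *No total computable function $f(\Gamma,\epsilon)$ has the following property: whenever convergence on $\Gamma$ is almost sure, with probability greater than $\delta$ the error stays below $\epsilon$ after $f(\Gamma,\epsilon)$ steps.*

**Proof.** A condition that excluded no such game would hold for $\Gamma_x$ exactly when $h(x)<\infty$. Given $f$, item 4 would imply $h(x)\le\max(\tau,f(\Gamma_x,\gamma/2))$ whenever $h(x)$ is finite. Either would decide halting. □

Three comments concern the scope of these results. First, they are consistent with the repaired convergence theorem [4, 13], since our games contain both optimal points and saddle points. Second, they also apply to correlated Q-learning [10] under the same schedule, since in a turn-based game it makes the same updates. Third, the proof uses the learning rate 1/n, uniformly random actions, and exact relations among the transition probabilities. We make no claim about other schedules or about generic games.

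## 6 Summary

We have constructed stochastic games in which Nash Q-learning, with zero initial tables, random actions and learning rate 1/n, converges almost surely exactly when a given program halts. The games have a fixed number of states and a unique strict stationary equilibrium, and they satisfy the original stage-game assumption of Hu and Wellman. Sufficient conditions for the convergence of this algorithm may still be widened. However, no decidable condition is both necessary and sufficient, and no computable rate covers all the games on which it converges.
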